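# Equilibrium Prop Follows Backprop Through Time Without a Steady State, up to a Sharp Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium Propagation (EP) trains a recurrent network by nudging its own dynamics. Ernoult et al. (2019) proved that the first $K$ updates of EP equal the first $K$ gradients of Backpropagation Through Time (BPTT), up to sign. They assume that the network rests exactly at a steady state, that the nudge $\beta$ is infinitesimal, and that the transition function is a gradient. We replace these hypotheses by one inequality, valid for unconverged trajectories, finite nudges and networks with activation functions. For non-expanding dynamics the error is $O(K^{3/2}(|\beta|+v))$, where $v$ is the residual speed of the network, and no spectral gap is needed. We prove a matching lower bound, and show that our class of networks is the largest one compatible with neuron-local gains. After $T$ steps of relaxation, the two algorithms agree for $o(T^{2/3})$ steps on convex energies, and for $o(T)$ steps on tanh networks with $\|W\|\le1$. Both horizons are optimal. For tanh networks with arbitrary symmetric weights, the correspondence holds with no assumption on the trajectory, even when the network oscillates forever.

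## 1 Introduction

Physical and biological networks have no separate circuit for running backpropagation. Equilibrium Propagation (Scellier and Bengio, 2017) avoids the need for one: the network relaxes during a first phase, is pushed toward its target during a second phase, and learns from the resulting motion. Scellier and Bengio (2019) related this motion to recurrent backpropagation. Ernoult et al. (2019) identified it with BPTT, one time step at a time, and called this the property of *gradient-descending updates* (GDU).

Their theorem needs the last states of the first phase to be exactly equal. For an injective transition function, this happens only if the network starts at its steady state. The theorem also excludes the standard dynamics $s_{t+1}=\sigma(Ws_t+b)$, for which they give numerical evidence, and they leave the question of convergence aside.

Later work has weakened two of the hypotheses. Centered and complex nudges reduce or remove the bias in $\beta$ (Laborieux et al., 2021; Laborieux and Zenke, 2022). Scurria et al. (2026) handle asymmetric Jacobians by adding a force built from the antisymmetric part. Bösch et al. (2026) allow any known matrix that intertwines the Jacobian with its transpose. These versions of EP all start from an exact steady state. De (2026) reports that a residual left by the first phase can ruin the one-sided estimator.

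Away from steady states, echo methods give exact gradients for reversible dynamics (López-Pastor and Marquardt, 2023; Dauphin and Pourcel, 2026). Bösch et al. explain why that construction fails for nonlinear relaxation. The standard comparisons of unrolled and implicit differentiation rely on a strict contraction (Shaban et al., 2019; Grazzi et al., 2020).

This paper determines how long EP and BPTT agree in a network that is still moving. Our contributions are as follows.

- We bound the step-by-step error for finite $\beta$ and an unconverged first phase (Theorem 1). For smooth networks, the original theorem is the case where the bound vanishes.
- We show that the bound is attained for non-expanding networks (Theorem 2), and that the class of networks is maximal for local gains (Theorem 3).
- We obtain the optimal horizon $T^{2/3}$ for convex energies (Corollary 4).
- We prove the GDU property for every symmetric tanh network, every input and every initial state. For almost every bias and initial state, it holds across all $T$ steps at once (Theorem 5).

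## 2 Background

### 2.1 RNNs With Static Input

A network with state $s\in\mathbb R^n$, input $x$ and parameter $\theta$ runs for $T$ steps:
$$s_{t+1}=F(x,s_t,\theta),\qquad \mathcal L=\ell(s_T,y).$$
We do not assume that this first phase converges. We usually omit $x,y,\theta$. Primes denote derivatives in $s$, and $g=\ell'(s_T)$. Norms are Euclidean norms and the associated operator norms.

### 2.2 Backpropagation Through Time (BPTT)

Let $\theta_t$ be the copy of $\theta$ used to compute $s_t$. The gradients of BPTT are $\nabla_s(t)=\partial\mathcal L/\partial s_{T-t}$ and $\nabla_\theta(t)=\partial\mathcal L/\partial\theta_{T-t}$. By the chain rule,
$$\nabla_s(0)=g,\qquad \nabla_s(t)=F'(s_{T-t})^\top\nabla_s(t-1),\qquad \nabla_\theta(t)=\frac{\partial F}{\partial\theta}(s_{T-t-1})^\top\nabla_s(t).\tag{1}$$
The full gradient is $\sum_{t<T}\nabla_\theta(t)$.

## 3 Equilibrium Propagation (EP) Away From Equilibrium

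### 3.1 Algorithm

We consider transition functions
$$F(s)=G\big(s,\Phi'(s)\big),\qquad G(s,u)_i=G_i(s_i,u_i),\qquad d_i:=\frac{\partial G_i}{\partial u_i}>0,\tag{2}$$
where $\Phi(x,s,\theta)$ is a scalar function and $G$ does not depend on $\theta$. Each neuron receives the current $\partial\Phi/\partial s_i$ and responds in its own way. The choice $G(s,u)=u$ is the setting of Ernoult et al. The choices $\sigma(u)$ and $(1-\alpha)s+\alpha\sigma(u)$ give standard and leaky networks, whose Jacobians are generally not symmetric.

The second phase adds the nudge to the current:
$$s_0^\beta=s_T,\qquad s_{t+1}^\beta=G\big(s_t^\beta,\ \Phi'(s_t^\beta)-\beta\ell'(s_t^\beta)\big)-h.\tag{3}$$
We treat two choices of the constant $h$. *Plain EP* takes $h=0$. *Held EP* takes $h=F(s_T)-s_T$, so that each neuron cancels its own drift. The two coincide at a steady state. The updates are the usual ones:
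$$\Delta_s(t)=\frac{s_{t+1}^\beta-s_t^\beta}{\beta},\qquad 
\Delta_\theta(t)=\frac1\beta\left(\frac{\partial\Phi}{\partial\theta}(s_{t+1}^\beta)-\frac{\partial\Phi}{\partial\theta}(s_t^\beta)\right).\tag{4}$$

### 3.2 The Second Phase Tracks BPTT Before the Network Has Converged

We measure smoothness by constants $M\ge1$ and $B$.

**Regularity (R).**

- $G$ is $C^3$. With $a_i=\partial G_i/\partial s_i$, we have $|a_i|,d_i\le M$. The first and second partial derivatives of $a_i$ and $\log d_i$ are bounded by $M$.
- On the closed unit ball around $s_T$, the derivatives of $\Phi$ of orders 2 to 4, and of $\ell$ of orders 1 and 2, are continuous with norm at most $M$.
- On that ball, $P=\partial^2\Phi/\partial\theta\,\partial s$ has norm at most $B$ and is $B$-Lipschitz.

The identity, tanh, logistic and softplus activations satisfy the first condition, with or without leak. Define the gain matrix, the distance travelled in the last $K$ steps, and the uncancelled drift:
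$$D=\operatorname{diag}\,d_i\big(s_{T,i},\Phi'(s_T)_i\big),\qquad 
\Lambda=\sum_{k=1}^K\|s_{T-k+1}-s_{T-k}\|,\qquad 
r=\big\|D^{-1/2}(F(s_T)-s_T-h)\big\|.$$
Held EP has $r=0$.

**Theorem 1 (GDU without a steady state).** *Assume (2) and (R). There are constants $c,C>0$, depending only on $M$, with the following property. Let $1\le K\le T$, $\beta\ne0$ and $0<R\le K^{-1/2}$. Let $\rho\ge1$ bound the spectral radius of $F'$ on the closed ball of radius $R$ around $s_T$. If*
$$\varepsilon:=\frac{\Lambda+K\rho^K(|\beta|+r)}{R}\le c,$$
*then*
$$\|\Delta_s(t)+D\nabla_s(t)\|\le C\rho^t\Big(\varepsilon+\frac r{|\beta|}\Big)\qquad(0\le t\le K),$$
$$\|\Delta_\theta(t)+\nabla_\theta(t)\|\le CB\rho^t\Big(\varepsilon+\frac r{|\beta|}\Big)\qquad(0\le t<K).$$

The proof is in Appendix A. Taking $G(s,u)=u$, $\Lambda=r=0$ and $\beta\to0$ recovers the theorem of Ernoult et al. for smooth networks. The $K$ weight terms are those proved in their appendix, where the index is shifted by one.

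Suppose the dynamics is non-expanding, meaning that $\rho=1$ is admissible with $R=K^{-1/2}$. Writing $v=\Lambda/K$ for the mean residual speed, the error of held EP is
$$O\big(K^{3/2}(|\beta|+v)\big).\tag{5}$$
Comparing the two algorithms factor by factor gives only $K^2$. The gain comes from the fact that a perturbation survives for many steps only along eigenvalues near $\pm1$. Such eigenvalues are near the extremes of their range, so they vary slowly with the state.

### 3.3 The Rate and the Class of Networks Are Optimal

Both error terms in Theorem 1 are necessary, already for one neuron.

**Theorem 2 (Matching lower bound).** *There are absolute constants $M,c'>0$ such that the following holds. Let $4\le K\le T$ and $0\le v\le K^{-3/2}$. There are a one-neuron network $F=\Phi'$, a cost and an initial state such that:*

- *(R) holds with $B=1$, and $\frac12\le F'\le1$ everywhere;*
- *$Kv\le\Lambda\le4Kv$ and $F(s_T)-s_T=v$;*
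- *a steady state lies within $1+4TK^{-3/2}$ of $s_0$;*
- *for every $\beta>0$, both plain and held EP satisfy*
$$\max_{t<K}|\Delta_\theta(t)+\nabla_\theta(t)|\ge c'\Big(\min\{1,K^{3/2}(\beta+v)\}+\frac r\beta\Big).$$

To test the form (2), take any $C^1$ map $F:\mathbb R^n\to\mathbb R^n$ and give it additive biases $b$. At a steady state $s$ of $F+b$, let each neuron scale its nudge by a *local gain* $\tilde d_i(s_i,b_i)$, where $\tilde d_i$ is positive and $C^1$. With $\tilde D=\operatorname{diag}\tilde d_i(s_i,b_i)$, the second phase iterates $F+b-\beta\tilde Dg$.

**Theorem 3 (Converse).** *Suppose that for every $b$, every steady state and every linear cost, a network resting at that state satisfies $\Delta_s(1)\to-\tilde D\nabla_s(1)$ as $\beta\to0$. Then $F$ has the form (2), with each $G_i$ defined on an open subset of the plane.*

The gains in (2) are local in this sense, since $G_i(s_i,u_i)=s_i-b_i$ determines $u_i$. Theorems 2 and 3 are proved in Appendix B.

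## 4 Applications

We now consider the two settings studied by Ernoult et al. Proofs are in Appendix C.

### 4.1 Energy-Based Setting

Let $F(s)=s-E'(s)$, with the step size absorbed into the energy $E$. This is (2) with $G(s,u)=u$ and $\Phi=\frac12\|s\|^2-E$.

**Corollary 4.** *Assume (R), that $0\preceq E''\preceq I$ everywhere, and that $E$ has a minimizer within $R_0$ of $s_0$. There are $c,C>0$, depending only on $M$, such that if $K\le T/2$ and $K^{3/2}(|\beta|+R_0/T)\le c$, held EP satisfies*
$$\max_{t<K}\|\Delta_\theta(t)+\nabla_\theta(t)\|\le CBK^{3/2}\Big(|\beta|+\frac{R_0}T\Big).$$
*Plain EP satisfies the same bound with the additional term $CBR_0/(T|\beta|)$.*

Fix $M$, $B$ and $R_0$. With $\beta=(K^{3/2}T)^{-1/2}$, the original algorithm has vanishing error whenever $K=o(T^{2/3})$. Conversely, if $K\ge T^{2/3}$, Theorem 2 with $v=K^{-3/2}$ gives a convex energy with $R_0\le5$ whose error is at least $c'$ for every $\beta>0$.

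### 4.2 Prototypical Setting

Let $\sigma=\tanh$, let $W$ be symmetric, let $\ell$ be $C^1$, and consider
$$s_{t+1}=\sigma(Ws_t+b),\qquad s_0\in[-1,1]^n.\tag{6}$$
The bias includes the input term $Ux$. Gradients and updates for $U$ are those for $b$, multiplied by $x^\top$.

There are two obstacles to the GDU property here. First, Ernoult et al. apply the nudge outside $\sigma$. At a steady state this gives $\Delta_s(t)\to-(F')^tg=-D(F'^\top)^tD^{-1}g$, which propagates $D^{-1}g$ instead of $g$. Second, the network need not settle. For $n=1$, $W=-2$ and $b=0$, every nonzero trajectory approaches a cycle of period two.

We overcome both by nudging inside $\sigma$ on every second step. Set $s_0^\beta=s_T$, $h=s_{T+2}-s_T$ and
$$s_{t+1}^\beta=\begin{cases}\sigma(Ws_t^\beta+b)&t\text{ even},\\ \sigma(Ws_t^\beta+b-\beta g)-h&t\text{ odd}.\end{cases}\tag{7}$$
With $\operatorname{sym}X=(X+X^\top)/2$, the updates are
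$$\Delta_b(t)=\frac{s_{t+2}^\beta-s_t^\beta}\beta,\qquad 
\Delta_W(t)=\frac1\beta\operatorname{sym}\big(s_{t+2}^\beta s_{t+1}^{\beta\top}-s_{t+1}^\beta s_t^{\beta\top}\big).\tag{8}$$
This rule is local, and its sum over $t$ telescopes to a contrastive Hebbian rule. Let $\theta=(W,b)$, with the Frobenius inner product on symmetric matrices, and write $\operatorname{err}(t)=\|\Delta_\theta(t)+\nabla_\theta(t)\|$.

**Theorem 5 (GDU for all symmetric tanh networks).** *Let $W$ be any symmetric matrix.*

*(a) For every $b$, $s_0$ and $K$, there are a constant $C$ and a square-summable sequence $(\eta_T)$ such that, for large $T$ and small $|\beta|$,*
$$\max_{t<K}\operatorname{err}(t)\le C(|\beta|+\eta_T).$$
*With $h=0$, the same bound holds with the additional term $C\eta_T/|\beta|$.*

*(b) Suppose $W$ has operator norm at most $1$. For every $b$, $s_0$ and $K\le T/2$,*
$$\max_{t<K}\operatorname{err}(t)\le C\sqrt n\,\xi\qquad\text{whenever}\qquad \xi:=K^{3/2}|\beta|+\sqrt n\,(K/T)^{3/2}\le c.$$
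*Here $c$ and $C$ depend only on a bound for $\|g\|$. For each $\alpha\in(0,1)$, the error at step $\lfloor\alpha T\rfloor$ can fail to vanish as $\beta\to0$ and then $T\to\infty$.*

*(c) For almost every $b$ and, given $b$, almost every $s_0$, there are $C$ and $\gamma<1$ such that, for large $T$ and small $|\beta|$,*
$$\sum_{t=0}^{T-1}\operatorname{err}(t)\le C(|\beta|+\gamma^T).$$

In (a) and (c), the threshold on $|\beta|$ is independent of $T$. Part (c) implies that the total EP update approximates the full, untruncated gradient of BPTT. It applies to every $W$, including the sparse and singular matrices of layered networks.

## 5 Discussion

The table lists the horizons over which held EP has vanishing error as $T\to\infty$ and $\beta\to0$, with the other constants fixed.

| Network | Horizon | Optimality |
|---|---|---|
| Convex energy | $K=o(\min\{T^{2/3},\lvert\beta\rvert^{-2/3}\})$ | Sharp in $T$ and $\beta$ |
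| tanh, $\lVert W\rVert\le1$ | $K=o(\min\{T,\lvert\beta\rvert^{-2/3}\})$ | Sharp in $T$ |
| tanh, any symmetric $W$, generic $b$ and $s_0$ | $K=T$ | The whole first phase |

Ernoult et al. observed that deeper networks need longer first phases before the two algorithms agree. An error signal takes at least $L$ steps to cross $L$ layers. For non-expanding networks, Eq. (5) shows that a nudge and a residual speed of order $L^{-3/2}$ keep the absolute error small over these steps.

The results have limits. They require smoothness, which excludes hard sigmoids and max pooling, and they do not cover general asymmetric weights. When $\rho>1$, Theorem 1 requires $\beta$ to be exponentially small in $K$. The constants in Theorem 5(c) are not explicit.

# Appendix

## A Proof of Theorem 1: Step-by-Step Comparison of EP and BPTT

In this section, $C$ denotes constants depending only on $M$, and $c$ is taken small enough. By the definition of $\varepsilon$,
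$$\Lambda+K\rho^K(|\beta|+r)=R\varepsilon\le\varepsilon.$$

Let $A(s)$ and $D(s)$ be the diagonal matrices of the $a_i$ and $d_i$, evaluated at $(s,\Phi'(s))$. Thus $D=D(s_T)$. We have
$$F'(s)=D(s)^{1/2}S(s)D(s)^{-1/2},\qquad S(s):=A(s)+D(s)^{1/2}\Phi''(s)D(s)^{1/2}.\tag{9}$$
Since $S(s)$ is symmetric, its norm is the spectral radius of $F'(s)$.

On the unit ball around $s_T$, (R) and the chain rule bound $S$ and its first two derivatives in any unit direction by $C$. They also show that $\log D(s)$ is $C$-Lipschitz. These bounds do not involve $n$, because the norm of a diagonal matrix is its largest absolute entry.

We compare both algorithms with
$$Y_t=D^{1/2}S(s_T)^tD^{1/2}g,\qquad \|Y_t\|\le C\rho^t.$$

### A.1 Products of Slowly Varying Symmetric Matrices

The first lemma is the source of the exponent $3/2$. It starts from the classical bound on the derivative of a nonnegative function (Glaeser, 1963).

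**Lemma 6.** *Let $Q$ be a $C^2$ symmetric matrix function on the closed ball of radius $R$ around $z_0$. Suppose $0\preceq Q\preceq I$, with second directional derivatives bounded by $L>0$. Let $mR^2\le1$, and let $z_1,\dots,z_m$ lie within $\eta R$ of $z_0$, where $\eta\le1$. Then*
$$\|Q(z_m)\cdots Q(z_1)-Q(z_0)^m\|\le4(1+L)\eta.$$

*Proof.* The left side is at most 2, so we may assume $\eta\le\frac12$. Put
$$N_k=I-Q(z_k),\qquad \hat N=N_0+LR^2I,\qquad |w|_*^2=w^\top\hat Nw.$$
For unit vectors $w$ and $e$, the function $f(\tau)=w^\top(I-Q(z_0+\tau e))w$ is nonnegative on $[-R,R]$. Taylor's formula at $\tau=\pm R$ gives $R|f'(0)|\le f(0)+LR^2/2$. Hence, for $|\tau|\le\eta R$,
$$|f(\tau)-f(0)|\le\eta\,(f(0)+LR^2).$$
Thus $-\eta\hat N\preceq N_k-N_0\preceq\eta\hat N$. It follows that
$$|u^\top(N_k-N_0)w|\le\eta|u|_*|w|_*\quad\text{for all }u,w,\qquad \hat N\preceq2(N_k+LR^2I).\tag{10}$$

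Take unit vectors $u_0,w_0$, and set $u_j=Q(z_0)^ju_0$ and $w_k=Q(z_k)w_{k-1}$. Since $I-Q\preceq I-Q^2$,
$$w_{k-1}^\top N_kw_{k-1}\le\|w_{k-1}\|^2-\|w_k\|^2.$$
Summing, and using (10) and $mR^2\le1$, gives $\sum_{k=1}^m|w_{k-1}|_*^2\le2(1+L)$. The same argument gives $\sum_{j<m}|u_j|_*^2\le1+L$. Finally,
$$u_0^\top\big(w_m-Q(z_0)^mw_0\big)=\sum_{k=1}^mu_{m-k}^\top(N_0-N_k)w_{k-1}.$$
By (10) and Cauchy–Schwarz, this is at most $\sqrt2(1+L)\eta$ in absolute value. ∎

**Lemma 7.** *Let $t\le K$ and $\eta\le1$. Suppose $z_0=s_T$, $\sum_{k=1}^t\|z_k-z_{k-1}\|\le\eta R$, and $E_1,\dots,E_t$ are matrices with $\sum_k\|E_k\|\le\eta$. Then the product*
$$\Pi=(S(z_t)+E_t)\cdots(S(z_1)+E_1)$$
*satisfies $\|\Pi\|\le3\rho^t$ and $\|\Pi-S(z_0)^t\|\le C\rho^t\eta$.*

*Proof.* Dividing each factor by $\rho\ge1$ reduces the claim to $\rho=1$. Then $\|\Pi\|\le e^\eta\le3$. Deleting all the $E_k$ changes $\Pi$ by at most $e^\eta-1\le2\eta$.

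Replace each pair $S(z_{2j})S(z_{2j-1})$ by $S(z_{2j})^2$. If $t$ is odd, also replace the unpaired factor $S(z_t)$ by $S(z_0)$. All factors have norm at most 1 and $S$ is Lipschitz, so the total change is at most $C\eta R$. Now apply Lemma 6 to $Q=S^2$. ∎

### A.2 Backpropagation Through Time

**Proposition 8.** *For $0\le t,j\le K$, we have $\|D(s_{T-j})\nabla_s(t)-Y_t\|\le C\rho^t\varepsilon$.*

*Proof.* Put $z_k=s_{T-k}$ and $w_k=D(z_k)^{1/2}\nabla_s(k)$. By (1) and (9), $w_0=D^{1/2}g$ and
$$w_k=S(z_k)D(z_k)^{1/2}D(z_{k-1})^{-1/2}w_{k-1}=(S(z_k)+E_k)w_{k-1},$$
where $\|E_k\|\le C\|z_k-z_{k-1}\|$. Since $\Lambda\le R\varepsilon$, Lemma 7 applies with $\eta=C\varepsilon$ and gives
$$\|w_t-S(s_T)^tD^{1/2}g\|\le C\rho^t\varepsilon.$$
Multiply by $D(z_j)D(z_t)^{-1/2}$, which is within $C\varepsilon$ of $D^{1/2}$. ∎

### A.3 Equilibrium Propagation

**Proposition 9.** *The states $s_0^\beta,\dots,s_{K+1}^\beta$ lie within $CR\varepsilon$ of $s_T$. For $0\le t\le K$,*
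$$\|\Delta_s(t)+Y_t\|\le C\rho^t(\varepsilon+r/|\beta|).$$

*Proof.* Put $z_k=s_k^\beta$, $\delta_k=z_{k+1}-z_k$ and $u_k=\Phi'(z_k)-\beta\ell'(z_k)$.

*An exact recursion.* Let $\bar D_0$ be the average of $\operatorname{diag}d_i$ on the segment from $(z_0,\Phi'(z_0))$ to $(z_0,u_0)$. For $k\ge1$, let $\bar A_k$ and $\bar D_k$ be the averages of $\operatorname{diag}a_i$ and $\operatorname{diag}d_i$ on the segment from $(z_{k-1},u_{k-1})$ to $(z_k,u_k)$. Let $\bar H_k$ be the average of $\Phi''-\beta\ell''$ from $z_{k-1}$ to $z_k$. As long as $z_0,\dots,z_k$ lie in the unit ball around $s_T$, Eq. (3) gives
$$\delta_0=F(s_T)-s_T-h-\beta\bar D_0g,\qquad \delta_k=(\bar A_k+\bar D_k\bar H_k)\delta_{k-1}.$$

Set $\kappa_0=|\beta|$ and $\kappa_k=|\beta|+\|\delta_{k-1}\|$. The $k$-th segment lies within $C\kappa_k$ of $(z_k,\Phi'(z_k))$. By (R), the matrices
$$\bar A_k-A(z_k),\qquad \log\bar D_k-\log D(z_k),\qquad \bar H_k-\Phi''(z_k),\qquad \log D(z_k)-\log D(z_{k-1})$$
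have norm at most $C\kappa_k$. The second bound also holds for $k=0$. Therefore $w_k=\bar D_k^{-1/2}\delta_k$ satisfies
$$w_k=\big(\bar A_k+\bar D_k^{1/2}\bar H_k\bar D_k^{1/2}\big)\bar D_k^{-1/2}\bar D_{k-1}^{1/2}w_{k-1}=(S(z_k)+E_k)w_{k-1},$$
with
$$\|E_k\|\le C(\kappa_k+\kappa_{k-1}),\qquad \|w_0+\beta D^{1/2}g\|\le C(r+\beta^2).\tag{11}$$

*The trajectory stays in the ball.* Fix $C_0$, depending only on $M$, such that $3\sqrt M\|w_0\|\le C_0(|\beta|+r)$. We show by induction that
$$\sum_{k<t}\|\delta_k\|\le2C_0R\varepsilon\qquad(0\le t\le K+1).\tag{12}$$
The case $t=0$ is trivial. Suppose (12) holds for some $t\le K$. For small $c$, the path $z_0,\dots,z_t$ has length at most $R$, and (11) gives
$$\sum_{k=1}^t\|E_k\|\le C(1+2C_0)\varepsilon\le1.$$
By Lemma 7, $\|\delta_k\|\le\sqrt M\|w_k\|\le C_0\rho^K(|\beta|+r)$ for all $k\le t$. There are at most $2K$ such terms, so (12) holds for $t+1$.

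*The estimate.* Lemma 7 now applies with $\eta=C\varepsilon$. Together with (11) and $|\beta|\le\varepsilon$, it gives
$$\|w_t+\beta S(s_T)^tD^{1/2}g\|\le C\rho^t(r+|\beta|\varepsilon).$$
Multiply by $\bar D_t^{1/2}/\beta$ and use $\|\bar D_t^{1/2}-D^{1/2}\|\le C\varepsilon$. ∎

### A.4 Comparison of the Two Algorithms

*Proof of Theorem 1.* Proposition 9 and Proposition 8 with $j=0$ give the bound for states.

For $t<K$, let $\bar P$ be the average of $P$ from $s_t^\beta$ to $s_{t+1}^\beta$, and let $z=s_{T-t-1}$. Then $\Delta_\theta(t)=\bar P\Delta_s(t)$ and $\nabla_\theta(t)=P(z)D(z)\nabla_s(t)$. Hence
$$\Delta_\theta(t)+\nabla_\theta(t)=\bar P\big(\Delta_s(t)+Y_t\big)+\big(P(z)-\bar P\big)Y_t+P(z)\big(D(z)\nabla_s(t)-Y_t\big).$$
The two propositions bound the outer terms. For the middle term, use $\|P(z)-\bar P\|\le CB\varepsilon$. ∎

## B Proofs of Optimality

### B.1 Proof of Theorem 2

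Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,-3]$, to $1+z/2$ on $[-1,1]$, and to $2$ on $[3,\infty)$. Put $R=K^{-1/2}$ and
$$F(s,\theta)=s+\theta-R^2\int_0^s\chi(z/R)\,dz,\qquad \Phi(s,\theta)=\int_0^sF(z,\theta)\,dz,\qquad \ell(s)=-s.$$
Take $\theta=v$. We have $F'\in[\frac12,1]$, $F''=-R\chi'(s/R)$, $F'''=-\chi''(s/R)$ and $P=1$. Thus (R) holds with an absolute $M$, and the weight processes equal the state processes. Since $F$ is an increasing bijection, we can choose $s_0$ so that $s_T=0$.

Write $\lambda=F'(0)=1-1/K$ and $m=K-1$. Then $\lambda^m\ge\lambda^K\ge\frac14$.

*The first phase.* For $s\le0$,
$$v\le F(s)-s\le v+\min\{|s|/K,\ 3R^3\}.$$
As $F(0)\ge0$, the inverse of $F$ preserves $(-\infty,0]$. Therefore
$$s_{T-k}\le-kv,\qquad |s_{T-k-1}|\le(|s_{T-k}|+v)/\lambda,\qquad |s_0|\le4TR^3.$$
The first two inequalities give $Kv\le\Lambda\le4Kv$. Also $F(Kv)\le Kv$, so there is a steady state in $[0,Kv]\subset[0,1]$.

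*BPTT.* For $k\le m$ we have $kv\le R$, and so $F'(s_{T-k})\ge\lambda+Rkv/2$. Consequently
$$\Pi_-:=-\nabla_\theta(m)=\prod_{k=1}^mF'(s_{T-k})\ge\lambda^m\Big(1+\frac{K^{3/2}v}8\Big).$$

*EP.* The increments satisfy $\delta_0=\beta+r$ and $\delta_{k+1}=J_k\delta_k$, where $J_k$ is the average of $F'$ on $[s_k^\beta,s_{k+1}^\beta]$. For $k\le K$, we get $\delta_k\ge(1-2/K)^K\beta\ge\beta/16$.

Put $\tilde\beta=\min\{\beta,R^3\}$. Then $s_k^\beta\ge k\tilde\beta/16$. Since $F'$ is nonincreasing, $J_k\le\lambda-Rk\tilde\beta/32$. Using $m(m-1)\ge3K^2/8$,
$$\Pi_+:=\prod_{k<m}J_k\le\lambda^m\exp\Big(-\frac{3K^{3/2}\tilde\beta}{512}\Big).$$

It follows that $\Pi_--\Pi_+$ is at least an absolute constant times $\min\{1,K^{3/2}(\beta+v)\}$. The error at step $0$ is $r/\beta$. The error at step $m$ is
$$|(1+r/\beta)\Pi_+-\Pi_-|\ge\Pi_--\Pi_+-r/\beta.$$
The larger of these two errors is at least $r/\beta$ and at least $(\Pi_--\Pi_+)/2$. ∎

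### B.2 Proof of Theorem 3

Every $s$ is a steady state for $b=s-F(s)$. There, $\Delta_s(1)\to-F'\tilde Dg$ and $\nabla_s(1)=F'^\top g$. The hypothesis gives $F'\tilde D=\tilde DF'^\top$, so $\tilde D^{-1}F'$ is symmetric at every $s$. Define
$$\psi_i(z,f)=\int_0^f\frac{d\tau}{\tilde d_i(z,z-\tau)},\qquad u_i(s)=\psi_i(s_i,F_i(s)).$$
For $j\ne i$, we have $\partial u_i/\partial s_j=(\tilde D^{-1}F')_{ij}$. The Jacobian of $u$ is therefore symmetric, and $u=\Phi'$ by the Poincaré lemma. Let $G_i(z,\cdot)$ be the inverse of $\psi_i(z,\cdot)$, whose derivative is positive. Then $F_i(s)=G_i(s_i,\Phi'(s)_i)$. ∎

## C Proofs for the Energy-Based and Prototypical Settings

### C.1 Proof of Corollary 4

We use two standard facts about gradient descent with unit step on a convex function with 1-Lipschitz gradient:
$$E(s_m)-\min E\le\frac{R_0^2}{2m},\qquad E(s_k)-E(s_{k+1})\ge\tfrac12\|s_{k+1}-s_k\|^2.$$
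The step lengths are nonincreasing because $\|F'\|\le1$. Summing from $k=\lceil t/2\rceil$ to $t$ gives $\|s_{t+1}-s_t\|\le2R_0/t$. Thus $\Lambda\le4KR_0/T$ and $r\le2R_0/T$. Apply Theorem 1 with $\rho=1$ and $R=K^{-1/2}$. ∎

### C.2 The Doubled Network and Theorem 5(a)

Doubling a synchronous network is a classical device (see Bruck, 1990). On pairs $(p,q)\in\mathbb R^{2n}$, consider the network (2) with
$$G(\cdot,u)=\sigma(u),\qquad \hat\Phi(p,q)=p^\top Wq+b^\top(p+q),\qquad \hat\ell(p,q)=g^\top p,$$
where $g$ is held fixed. Its transition is $(p,q)\mapsto(F(q),F(p))$. It satisfies (R) with $M=\max\{2,\|W\|,\|g\|\}$ and $B=O(\sqrt n)$. Its Jacobian has norm at most $\|W\|$.

One trajectory of this network is
$$\hat s_t=(s_t,s_{t+1})\ \text{ if }T-t\text{ is even},\qquad \hat s_t=(s_{t+1},s_t)\ \text{ if }T-t\text{ is odd}.$$
The cost depends only on the chain $p_T,q_{T-1},p_{T-2},\dots$, which is $s_T,s_{T-1},s_{T-2},\dots$. Hence its gradients $\nabla_\theta(t)$ are those of (6).

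Its held second phase is $(s_0^\beta,s_1^\beta),(s_2^\beta,s_1^\beta),(s_2^\beta,s_3^\beta),\dots$, with $s_t^\beta$ given by (7). Its updates (4) are exactly (8). Theorem 1 therefore bounds $\operatorname{err}(t)$, with
$$\Lambda=\sum_{t=T-K}^{T-1}\nu_t,\qquad \nu_t=\|s_{t+2}-s_t\|.$$

To control $\nu_t$, we use the Lyapunov function of Marcus and Westervelt (1989):
$$V(p,q)=\Gamma(p)+\Gamma(q)-\hat\Phi(p,q),\qquad \Gamma(p)=\sum_i\int_0^{p_i}\operatorname{artanh}z\,dz.$$
It is symmetric in $(p,q)$ and bounded on the closed cube. The function $V(\cdot,s_{t+1})$ is 1-strongly convex, with minimizer $s_{t+2}$. Writing $V_t=V(s_t,s_{t+1})$, we obtain
$$V_t-V_{t+1}\ge\tfrac12\nu_t^2.\tag{13}$$
Thus $(\nu_t)$ is square-summable, and so is $\eta_T=\sum_{t=T-K}^T\nu_t$.

Part (a) follows from Theorem 1 with $R=K^{-1/2}$ and $\rho=\max\{1,\|W\|\}$, since $g$ is bounded on the cube. When $h=0$, the gains are bounded below on the cube, so $r\le C\nu_T$. ∎

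### C.3 Proof of Theorem 5(b)

By Brouwer's theorem, $F$ has a fixed point $s_*$. For $-1<z'<z<1$, integrating $1/(1-\tau^2)\ge1+\tau^2$ gives
$$\operatorname{artanh}z-\operatorname{artanh}z'\ge(z-z')+(z-z')^3/12.$$
Apply this to $\operatorname{artanh}s_{t+1}-\operatorname{artanh}s_*=W(s_t-s_*)$, square, and sum over coordinates. By Cauchy–Schwarz, $y_t=\|s_t-s_*\|^2/n\le4$ satisfies
$$y_{t+1}+y_{t+1}^2/6\le y_t.$$
If $y_{t+1}>0$, then $1/y_{t+1}-1/y_t\ge1/(6+y_{t+1})\ge1/10$. Hence $y_t\le10/t$.

Since $\|W\|\le1$, the function $V$ is convex, and its critical point $(s_*,s_*)$ is a minimizer. For $t\ge1$, its gradient at $(s_t,s_{t+1})$ is $(W(s_{t-1}-s_{t+1}),0)$. Also, $\nu_t$ is nonincreasing because $F$ is 1-Lipschitz. By (13) and convexity,
$$\frac t2\,\nu_{2t-1}^2\le V_t-\min V\le\nu_{t-1}\sqrt{10n/t}.$$
For $\mu_t=\nu_{t-1}t^{3/2}/\sqrt n$, this gives $\mu_{2t}^2\le16\sqrt{10}\,\mu_t\le51\mu_t$. Since $\mu_1\le2$, we have $\mu_t\le51$ at every power of two. Monotonicity of $\nu_t$ then gives $\nu_{t-1}\le C\sqrt n\,t^{-3/2}$ for all $t\ge1$.

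Therefore $\Lambda\le CK\sqrt n\,T^{-3/2}$. Theorem 1, with $\rho=1$ and $R=K^{-1/2}$, gives the stated bound.

For sharpness, take $n=1$, $W=1$, $b=0$, $s_0=\frac12$ and $\ell(s)=s$. Then $s_t\to0$ and $s_{t+1}^{-2}-s_t^{-2}\to\frac23$, so $s_t^2\sim3/(2t)$. At $t=\lfloor\alpha T\rfloor$,
$$\nabla_b(t)=\prod_{k=T-t}^T(1-s_k^2)\longrightarrow(1-\alpha)^{3/2}.$$
On the other hand, $-\lim_{\beta\to0}\Delta_b(t)$ is a product of $t+1$ factors, each equal to $1-s_{T+1}^2$ or $1-s_{T+2}^2$. It tends to $e^{-3\alpha/2}$, which is strictly larger. ∎

### C.4 Proof of Theorem 5(c)

Let $\Omega=(-1,1)^n$. The bias supplies only $n$ parameters for the $2n$ equations defining a critical point of $V$. The next lemma therefore needs more than Sard's theorem.

**Lemma 10.** *For every symmetric $W$ and almost every $b$, all critical points of $V$ in $\Omega^2$ are nondegenerate.*

*Proof.* Put $\varphi(p)=\operatorname{artanh}p+Wp$. We first show that $\varphi$ is not constant along any nonconstant analytic arc $q(\tau)$.

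We use the following theorem of Ax (1971). If $y_1,\dots,y_m\in\mathbb C[[\tau]]$, with $m\ge1$, have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

Suppose such an arc exists, and put $u=\operatorname{artanh}q$. Among the series $u_i(\tau)-u_i(0)$, choose a basis $y_1,\dots,y_m$ of their rational span. Each $e^{u_i}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_m})$, and so is each $q_i=\tanh u_i$. Since $u+Wq$ is constant, each $y_j$ is algebraic over that field too. The transcendence degree is then at most $m$, a contradiction.

Now put $\pi(p,q)=\operatorname{artanh}p-Wq$. The gradient of $V$ is
$$\big(\pi-b,\ \pi-b-\varphi(p)+\varphi(q)\big).$$
The critical points are thus the points of $Z=\{\varphi(p)=\varphi(q)\}$ at which $\pi=b$. Let $Z_0$ be the part of $Z$ where $\det\varphi'(p)=0$, and let $Z_1=Z\setminus Z_0$.

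The set $Z_1$ is an $n$-dimensional manifold. A critical point in $Z_1$ is nondegenerate exactly when it is a regular point of $\pi|_{Z_1}$. By Sard's theorem, almost every $b$ is a regular value of $\pi|_{Z_1}$.

It remains to show that $\pi(Z_0)$ is null. The analytic function $\det\varphi'$ is positive near the corners of $\Omega$, so its zero set is null. The real-analytic set $Z_0$ is a countable union of analytic submanifolds. On each of them, the projection $(p,q)\mapsto p$ has null image, and hence rank less than $n$ everywhere.

If one of these submanifolds had dimension at least $n$, the constant rank theorem, applied at a point of maximal rank, would give a nonconstant analytic arc in it with $p$ fixed. Along this arc $\varphi(q)=\varphi(p)$ would be constant, which we have excluded. All the submanifolds therefore have dimension less than $n$, and their images under $\pi$ are null. ∎

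Fix $b$ as in Lemma 10.

*Convergence of pairs.* Convergence results of this kind go back to Koiran (1994). For $t\ge1$, the pairs $(s_{2t},s_{2t+1})$ stay in a compact subset of $\Omega^2$. By (13), their increments tend to zero. Their limit set is therefore connected, and each limit point satisfies $q=F(p)$ and $p=F(q)$. Such points are critical for $V$ and hence isolated. The pairs thus converge to a single critical point $(p,q)$.

Put $D_p=\operatorname{diag}(1-p_i^2)$ and $N=D_p^{1/2}WD_q^{1/2}$. The Hessian of $V$ at $(p,q)$ is congruent to
$$\begin{pmatrix}I&-N\\-N^\top&I\end{pmatrix},$$
so $1$ is not a singular value of $N$.

*Almost every limit has $\|N\|<1$.* We adapt the stable manifold argument of Lee et al. (2016). The case $W=0$ is trivial. Otherwise, the vectors $Ws_t$ evolve in $X=\operatorname{range}W$ under $f(z)=W\sigma(z+b)$.

This map is a local diffeomorphism of $X$. Indeed, its derivative is $WD_0$ for a positive diagonal matrix $D_0$. If $w\in X$ and $WD_0w=0$, then $w^\top D_0w=0$, so $w=0$.

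At its fixed point $Wp$, the map $f\circ f$ has derivative $WD_pWD_q|_X$. Its eigenvalues are the nonzero eigenvalues of $N^\top N$. If $\|N\|>1$, the fixed point is hyperbolic with an expanding direction. By the stable manifold theorem, every orbit converging to it eventually lies in a fixed submanifold of positive codimension.

Local diffeomorphisms pull null sets back to null sets, and so does the linear surjection $W:\mathbb R^n\to X$. There are at most countably many critical points. Hence $\|N\|<1$ for almost every $s_0$.

*Summing the errors.* Fix such an $s_0$ and fix the parity of $T$. Constants may now depend on $W,b,s_0$ and $\ell$. The doubled trajectory $\hat s_t$ is then independent of $T$, and converges to a steady state $\hat s_*$. Let $J_*,D_*,P_*$ be the Jacobian, gain and mixed derivative there, and put $\hat g=(g,0)$.

By (9), $J_*$ has operator norm $\|N\|$ for the vector norm $\|D_*^{-1/2}\cdot\|$. Choose $\gamma_0\in(\|N\|,1)$. On a small ball around $\hat s_*$, and for small $|\beta|$, both the free and nudged Jacobians have norm at most $\gamma_0$ in this sense.

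It follows that $\|\hat s_k-\hat s_*\|\le C\gamma_0^k$. Any product of $j$ consecutive first-phase Jacobians has norm at most $C\gamma_0^j$, since only finitely many states lie outside the ball. In (1), replace the factors one at a time by their limits. For $t<T$, this gives
$$\|\nabla_\theta(t)-P_*D_*(J_*^\top)^t\hat g\|\le C\gamma_0^t\sum_{k=1}^{t+1}\gamma_0^{T-k}\le C\gamma_0^T.\tag{14}$$

Put $\zeta=|\beta|+\gamma_0^T$. The second phase starts within $C\zeta$ of $\hat s_*$. Its transition map is a contraction on the ball and moves $\hat s_*$ by at most $C\zeta$. For small $\zeta$, the entire second phase therefore stays within $C\zeta$ of $\hat s_*$.

Its first increment is $-\beta(D_*\hat g+O(\zeta))$. Each later increment is the previous one multiplied by an averaged Jacobian, which is within $C\zeta$ of $J_*$ and has norm at most $\gamma_0$. Thus
$$\|\Delta_\theta(t)+P_*J_*^tD_*\hat g\|\le C(t+1)\gamma_0^t\zeta.\tag{15}$$

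By (9), $J_*^tD_*=D_*(J_*^\top)^t$. Adding (14) and (15) and summing over $t<T$ gives
$$\sum_{t<T}\operatorname{err}(t)\le C(|\beta|+T\gamma_0^T).$$
Any $\gamma\in(\gamma_0,1)$ gives the claim, for both parities of $T$. ∎
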